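\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\K}{\widehat{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\D}{\mathbf{D}}

\title{A Short Proof of the Error Formula for\\ Structured Random Orthogonal Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Choromanski, Rowland and Weller on the exact mean squared error of dot-product estimation with a sub-sampled product of $k$ randomized Hadamard-type matrices. The errors of the individual coordinates sum to zero, so their covariance can be read off without expanding any product of rows. The variance of a single coordinate then follows from a scalar recurrence that starts at zero blocks. The same argument covers the complex and Gaussian orthogonal variants, and shows that the structured estimator is never less accurate than the Gaussian orthogonal one.
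\end{abstract}

\section{Introduction}

Random embeddings let a learning algorithm work with short vectors while approximately retaining the dot products of the original data. The standard example is the Johnson-Lindenstrauss Transform \citep[JLT,][]{JL}, usually implemented with an iid Gaussian matrix. \citet{CRW}, henceforth CRW, showed that a fast structured version, the Orthogonal Johnson-Lindenstrauss Transform (OJLT), is also more accurate. Their key result, Theorem 3.3, is an exact formula for its mean squared error (MSE), for any number of blocks and any target dimension.

We prove that theorem from first principles and in full generality; see \S\ref{sec:model} for the setting. Our contributions are as follows:
\begin{itemize}
\item In \S\ref{sec:ojlt}: A complete proof of the key result in two short steps. The same steps give the other MSE formulas in \S3 of CRW, and settle their question of when the structured estimator beats the Gaussian orthogonal one.
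\item In \S\ref{sec:why}: An account of the calculations that the new proof avoids, and the exact condition under which an odd number of blocks is preferable to an even number.
\end{itemize}
The key result is proved directly after its statement. The remaining proofs are in the Appendix.

\subsection{Background and related work}

\citet{AC} used a Hadamard matrix with random signs to speed up the JLT. Concentration bounds for sub-sampled transforms of this kind are given by \citet{Tropp} for one block and by \citet{SX} for three. Such bounds do not determine the MSE.

The closest work is the proof of CRW, which is the only one we know for general $k$. It evaluates the one-block MSE by expanding the covariance between sampled rows, and then proceeds by induction. \citet{WOF,WKF} extended the one-block calculation to polynomial kernels. The covariance that we use below is visible in their one-block formulas; \citet{WOF} derive it from a lemma on the entries of randomly sampled Hadamard rows.

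Both of our tools are classical. The first is the finite-population correction of survey sampling \citep[Chapter 2]{Cochran}, in its exchangeable form \citep[\S1]{Aldous}. The second is the variance of a quadratic form in random signs \citep{Hutchinson}; the case we need is equivalent to Lemma 8.4 of CRW. We prove both where they are used. Our observation is that if the first is applied to the whole matrix product, then one use of the second finishes the proof.

\section{The random matrices}\label{sec:model}

We use the two families of CRW. Throughout, $n\ge2$ and $1\le m\le n$.

\textbf{Gaussian orthogonal matrices.} Write $\mathbf{G}$ for an $m\times n$ matrix of iid $\mathcal{N}(0,1)$ entries. Its orthogonal counterpart $\mathbf{G}_{\mathrm{ort}}$ has rows $\rho_1\mathbf{o}_1,\dots,\rho_m\mathbf{o}_m$. Here $\mathbf{o}_1,\dots,\mathbf{o}_n$ is a uniformly random orthonormal basis of $\mathbb{R}^n$, and the $\rho_p$ are iid $\chi_n$ variables independent of the basis. Each row is thus a standard Gaussian vector.

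\textbf{$\mathbf{SD}$-product matrices.} Let $\mathbf{S}$ be any $n\times n$ orthogonal matrix with entries $\pm1/\sqrt n$. Let $\D_1,\D_2,\dots$ be independent diagonal matrices whose diagonal entries are iid uniform signs.

\begin{definition}
The $\mathbf{S}$-Rademacher matrix with $k$ blocks is $\M_k=(\mathbf{S}\D_k)\cdots(\mathbf{S}\D_1)$. We also set $\M_0=\mathbf{I}$.
\end{definition}

To sub-sample $m$ rows uniformly without replacement, draw a uniformly random ordering $J_1,\dots,J_n$ of \emph{all} the row indices, independently of the $\D_i$, and keep the first $m$.

\section{The error of the Orthogonal Johnson-Lindenstrauss Transform}\label{sec:ojlt}

Fix $\x,\y\in\mathbb{R}^n$ and put
\[
a=\x^\top\y,\qquad b=\|\x\|^2\|\y\|^2 .
\]
Applying an orthogonal matrix to both vectors changes neither quantity. The three estimators of $a$ are
\begin{gather*}
\K_m^{\mathrm{base}}=\frac1m(\mathbf{G}\x)^\top(\mathbf{G}\y),\qquad
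\K_m^{\mathrm{ort}}=\frac1m(\mathbf{G}_{\mathrm{ort}}\x)^\top(\mathbf{G}_{\mathrm{ort}}\y),\\
\K_m^{(k)}=\frac1m\sum_{p=1}^m Z_p,\qquad\text{where}\quad Z_p=n\,(\M_k\x)_{J_p}(\M_k\y)_{J_p}\quad(1\le p\le n).
\end{gather*}
The factor $n$ comes from scaling each sampled row by $\sqrt n$, a convention that CRW make explicit in their Appendix. We write $\MSE(\K)=\E[(\K-a)^2]$.

We first record the two Gaussian formulas, which are due to CRW. They are needed only for comparison.

\begin{lemma}\label{lem:base}
The estimator $\K_m^{\mathrm{base}}$ has mean $a$ and MSE $(a^2+b)/m$.
\end{lemma}

\begin{theorem}\label{thm:ort}
The estimator $\K_m^{\mathrm{ort}}$ has mean $a$, and
\[
\MSE(\K_m^{\mathrm{ort}})=\frac{a^2+b}{m}-\frac{m-1}{m}\cdot\frac{nb+(n-2)a^2}{(n-1)(n+2)} .
\]
\end{theorem}

\begin{theorem}[Key result; CRW, Theorem 3.3]\label{thm:key}
For every $k\ge1$, the estimator $\K_m^{(k)}$ has mean $a$, and
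\begin{equation}\label{eq:key}
\MSE(\K_m^{(k)})=\frac{n-m}{m(n-1)}\left(a^2+b+\sum_{r=1}^{k-1}\frac{(-2)^r}{n^r}(2a^2+b)+\frac{(-2)^k}{n^{k-1}}\sum_{i=1}^n x_i^2y_i^2\right).
\end{equation}
\end{theorem}

\begin{proof}
For $k\ge0$, let $Q_k=\E Z_1^2=n\,\E\sum_i(\M_k\x)_i^2(\M_k\y)_i^2$.

\emph{Step 1: from $m$ rows to one.} The errors $W_p=Z_p-a$, $1\le p\le n$, are exchangeable, being listed in uniformly random order. They sum to zero because $\M_k$ is orthogonal. Taking expectations in $\sum_pW_p=0$ and in $W_1\sum_pW_p=0$ gives
\begin{equation}\label{eq:cov}
\E W_1=0,\qquad \E[W_1W_2]=-\frac{\E W_1^2}{n-1}.
\end{equation}
So the estimator is unbiased, $\E W_1^2=Q_k-a^2$, and
\begin{equation}\label{eq:sample}
\MSE(\K_m^{(k)})=\frac1m\,\E W_1^2+\frac{m-1}{m}\,\E[W_1W_2]=\frac{n-m}{m(n-1)}\,(Q_k-a^2).
\end{equation}

\emph{Step 2: from $k$ blocks to $k-1$.} Condition on $J_1$ and $\M_{k-1}$, and put $\mathbf{u}=\M_{k-1}\x$, $\mathbf{v}=\M_{k-1}\y$. Row $J_1$ of $\sqrt n\,\mathbf{S}\D_k$ is a vector $\boldsymbol{\epsilon}$ of iid uniform signs, and
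\begin{equation}\label{eq:row}
W_1=(\boldsymbol{\epsilon}^\top\mathbf{u})(\boldsymbol{\epsilon}^\top\mathbf{v})-\mathbf{u}^\top\mathbf{v}=\sum_{i<j}\epsilon_i\epsilon_j\,(u_iv_j+u_jv_i).
\end{equation}
The products $\epsilon_i\epsilon_j$ with $i<j$ are orthonormal, so the conditional mean of $W_1^2$ is
\[
\sum_{i<j}(u_iv_j+u_jv_i)^2=\sum_{i\ne j}(u_i^2v_j^2+u_iv_iu_jv_j)=b+a^2-2\sum_iu_i^2v_i^2 .
\]
Taking expectations,
\begin{equation}\label{eq:rec}
Q_k=2a^2+b-\frac2n\,Q_{k-1}.
\end{equation}
Hence $Q_k=(2a^2+b)\sum_{r=0}^{k-1}(-2/n)^r+(-2/n)^kQ_0$, where $Q_0=n\sum_ix_i^2y_i^2$. Substituting into \eqref{eq:sample} gives \eqref{eq:key}.
\end{proof}

CRW deduce that $\K_m^{(k)}$ improves on $\K_m^{\mathrm{base}}$. They leave the comparison with $\K_m^{\mathrm{ort}}$ open, although their experiments favor $\K_m^{(k)}$. The fact that $Q_{k-1}\ge0$ in \eqref{eq:rec} decides both comparisons.

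\begin{corollary}[Ordering of the three estimators]\label{cor:order}
For every $k\ge1$,
\[
\MSE(\K_m^{(k)})\le\MSE(\K_m^{\mathrm{ort}})\le\MSE(\K_m^{\mathrm{base}}).
\]
Both inequalities are strict if $m\ge2$ and $\x,\y\ne\mathbf{0}$.
\end{corollary}

\subsection{Complex variants}

The hybrid estimator $\K_m^{\mathcal{H},(k)}$ makes two changes. The diagonal entries of the last matrix $\D_k$ are iid uniform on the complex unit circle, or on the fourth roots of unity. The summands become $Z_p=n\,\mathrm{Re}\big[\overline{(\M_k\x)_{J_p}}\,(\M_k\y)_{J_p}\big]$. The only effect on \eqref{eq:row} is that $\epsilon_i\epsilon_j$ is replaced by $\mathrm{Re}(\overline{\epsilon_i}\epsilon_j)$, whose mean square is $1/2$.

\begin{theorem}[CRW, Theorems 3.6 and 3.7]\label{thm:hybrid}
For either law of $\D_k$, the hybrid estimator has mean $a$ and MSE $\frac12\MSE(\K_m^{(k)})$.
\end{theorem}

\subsection{Sampling rows with replacement}

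If the row indices are drawn independently, the covariance term in \eqref{eq:sample} disappears.

\begin{theorem}[CRW, Theorem 3.8]\label{thm:repl}
For both the real and the hybrid estimator, the MSE without replacement is $\frac{n-m}{n-1}$ times the MSE with replacement.
\end{theorem}

\section{Understanding the simplification}\label{sec:why}

\paragraph{Comparison with the original proof.}
The proof in \S8.3 of CRW has five parts:
\begin{enumerate}
\item an expansion proving unbiasedness;
\item the one-block MSE, found from a covariance sum over two row indices and four column indices, together with a count of sign agreements in $\mathbf{S}$;
\item a recursion for the MSE, from the law of total variance;
\item a second four-index expansion, for the term $\sum_ix_i^2y_i^2$;
\item an induction on the full formula.
\end{enumerate}
Part 2 is much the longest. Equation \eqref{eq:cov} makes it unnecessary: the covariance of two rows is forced by the fact that the estimator is exact when all $n$ rows are kept. The same equation gives unbiasedness. Since it holds for every $k$, it also identifies the MSE, up to a known shift and scale, with the moment studied in part 4. There is then only one sequence to follow, and its initial value $Q_0$ needs no calculation. What remains of the five parts is the identity in part 4, obtained here as a sum of squares, and a geometric series.

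\paragraph{Fixed-point perspective.}
The recurrence \eqref{eq:rec} has the fixed point
\[
Q_*=\frac{n}{n+2}\,(2a^2+b).
\]
This is the value of $\E Z_1^2$ for a uniformly random orthogonal matrix; see \S\ref{app:ort}. Theorem \ref{thm:key} can therefore be written as
\[
\MSE(\K_m^{(k)})=\frac{n-m}{m(n-1)}\Big(Q_*-a^2+(-2/n)^k(Q_0-Q_*)\Big).
\]
Each block multiplies the difference from a uniform rotation by exactly $-2/n$. \citet{NHMW} proved a related geometric convergence for alternating random diagonal unitaries.

This form also qualifies a remark of CRW that odd $k$ is better than even $k$. For $m<n$, the remark holds exactly when $Q_0>Q_*$, that is, when $(n+2)\sum_ix_i^2y_i^2>2a^2+b$. If $\x$ and $\y$ are distinct standard basis vectors, then $Q_0=0$, $Q_1=1$ and $Q_2=1-2/n$, so two blocks are better than one.

\section{Conclusion}

The MSE formula for the OJLT follows from two facts: the coordinate errors sum to zero, and each row of the last block is, up to scale, a vector of independent signs. The first gives the whole dependence on $m$, and the second gives the whole dependence on $k$. Our results concern dot products. The zero-sum identity fails after a nonlinearity is applied, so the argument does not address the separate results of CRW on the angular kernel.

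\section*{APPENDIX}

This Appendix proves the companion results. The proof of Theorem \ref{thm:key} uses none of them.

\section{Proofs of the remaining results in \S\ref{sec:ojlt}}

\subsection{Proof of Lemma \ref{lem:base}}

\begin{proof}
The estimator averages $m$ independent copies of $X=(\mathbf{g}^\top\x)(\mathbf{g}^\top\y)$, where $\mathbf{g}$ is standard Gaussian. By orthogonal invariance, take $\x=\alpha\mathbf{e}_1$ and $\y=\beta\mathbf{e}_1+\gamma\mathbf{e}_2$. Then $\E X=\alpha\beta=a$ and $\E X^2=3\alpha^2\beta^2+\alpha^2\gamma^2=2a^2+b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ort}}\label{app:ort}

CRW prove this for $n\ge4$ by integrating in hyperspherical coordinates. Equation \eqref{eq:cov} replaces those integrals.

\begin{proof}
Put $Z_p=n(\mathbf{o}_p^\top\x)(\mathbf{o}_p^\top\y)$ for $1\le p\le n$. The estimator is the average of $X_p=(\rho_p^2/n)Z_p$ over $p\le m$. Each $X_p$ has mean $a$ and second moment $2a^2+b$, as in the preceding proof. Since $\E\rho_1^4=n(n+2)$, it follows that $\E Z_1^2=Q_*$.

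The variables $Z_p-a$ are exchangeable and sum to zero, so \eqref{eq:cov} applies to them. The factors $\rho_p^2/n$ have mean $1$ and are independent of each other and of the basis. For $p\ne q$, therefore,
\[
\mathrm{Cov}(X_p,X_q)=\mathrm{Cov}(Z_p,Z_q)=-\frac{Q_*-a^2}{n-1}.
\]
Summing variances and covariances gives
\begin{equation}\label{eq:ort}
\MSE(\K_m^{\mathrm{ort}})=\frac{a^2+b}{m}-\frac{m-1}{m(n-1)}\,(Q_*-a^2).
\end{equation}
Finally, $Q_*-a^2=(nb+(n-2)a^2)/(n+2)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:order}}

\begin{proof}
The second inequality and its strictness follow from Lemma \ref{lem:base} and Theorem \ref{thm:ort}. For the first, insert $Q_k-a^2=a^2+b-\frac2nQ_{k-1}$ into \eqref{eq:sample}, and $Q_*-a^2=a^2+b-\frac2nQ_*$ into \eqref{eq:ort}. On subtracting, the multiples of $a^2+b$ cancel:
\[
\MSE(\K_m^{\mathrm{ort}})-\MSE(\K_m^{(k)})=\frac{2\big((m-1)Q_*+(n-m)Q_{k-1}\big)}{mn(n-1)}.
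\]
Both $Q_{k-1}$ and $Q_*$ are nonnegative, and $Q_*>0$ when $\x,\y\ne\mathbf{0}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hybrid}}

\begin{proof}
The matrix $\M_k$ is unitary, so Step 1 applies unchanged. It remains to show that $\E W_1^2$ is halved. In Step 2, the vectors $\mathbf{u},\mathbf{v}$ are real and have the same joint law as before. The entries of $\boldsymbol{\epsilon}$ are now iid uniform on the chosen group, since that group contains $-1$. Thus
\[
W_1=\sum_{i<j}\mathrm{Re}(\overline{\epsilon_i}\epsilon_j)\,(u_iv_j+u_jv_i).
\]
For two distinct pairs $\{i,j\}$, some index lies in exactly one of them. Negating the corresponding entry of $\boldsymbol{\epsilon}$ preserves its law and negates the product of the two terms, so the terms are orthogonal. Also $\overline{\epsilon_i}\epsilon_j$ is uniform on the group, so its real part has mean square $1/2$. The conditional mean of $W_1^2$ is therefore half its value in the real case.
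\end{proof}

\subsection{Proof of Theorem \ref{thm:repl}}

\begin{proof}
With replacement, the errors $W_1,\dots,W_m$ are conditionally iid with mean zero given $\M_k$, and the law of $W_1$ is unchanged. The MSE is then $\E W_1^2/m$. Without replacement it is $\frac{n-m}{m(n-1)}\E W_1^2$, by Step 1.
\end{proof}

\end{document}
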